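# Small Population Minimizers Are Almost Well Specified: Exact Width Requirements of Gradient Descent under General Network Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excess risk bounds for gradient descent (GD) on neural networks (NNs) of width $m$ and scaling $m^{-c}$ have been derived by assuming a population risk minimizer of norm at most $m^{1/2-\mu}$. We ask what this assumption says about the data. For smooth activations and balanced output signs, we show that it makes the minimizer's residual almost orthogonal to the tangent features of every neuron, including neurons absent from the network. The model is therefore nearly well specified, and the finite-width error of GD is squared. For two-layer NNs we obtain the dimension-free excess risk $m^{1-c-\mu}/\sqrt n+m^{2(1-c-2\mu)}$, with matching lower bounds in the nontrivial range for $\mu\le1/2$. For these $\mu$, the rate $1/\sqrt n$ is attained exactly when $c+\mu\ge1$ and $m\gtrsim n^{1/(4(c+2\mu-1))}$. Below the line $c+2\mu=1$, learning is statistically possible but no efficient statistical query algorithm is consistent. For three-layer NNs with an activation such as tanh, the threshold is $c+\mu=3/4$, and above it every small network is nearly optimal.

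## 1 Introduction

A basic problem in learning theory is to determine how wide a network must be for GD to generalize. Uniform convergence bounds [1, 2] control the gap between training and test error, but do not say whether GD finds a good network. The neural tangent kernel (NTK) approach [3, 4] does, and gives minimax rates under a source condition on the regression function [5, 6]. The algorithmic stability approach [7, 8, 9, 10] avoids that condition and compares GD with the best network of the given architecture.

Following Richards and Rabbat [7], Wang, Lei, Wang, Ying and Zhou [11] describe a learning problem by two exponents. The network is scaled by $m^{-c}$, and a population minimizer has norm at most $m^{1/2-\mu}$. For two-layer NNs they obtain the rate $1/\sqrt n$ at width $n^{3/(2(6\mu+2c-3))}$ when $c+\mu\ge1$ and $c/3+\mu>1/2$. Their diagram of the $(c,\mu)$ plane rests on upper bounds alone, and the case of small $\mu$ is left open.

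These analyses use the minimizer essentially as a point of comparison. But a global minimizer is also at least as good as every network far outside the region visited by GD. This suggests a question: *what does the existence of a small global minimizer imply about the distribution, and what does the diagram look like once that information is used?*

**Contributions.**

- We prove a rigidity theorem. If a global minimizer contains two nearby neurons of opposite sign, its residual is nearly orthogonal to the tangent features of all possible neurons. A small minimizer with balanced signs always contains such a pair.
- We deduce the exact order of the worst-case excess risk of early-stopped GD. At $c=\mu=1/2$, the width needed for the rate $1/\sqrt n$ is $\sqrt n$, compared with $n^{3/2}$ in [9, 11].
- For $\mu<1/2$, no efficient statistical query (SQ) learner improves on the finite-width error of GD by a polynomial factor. If the comparison network is not a global minimizer, the SQ lower bound rises to the square root of that error.
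- We find the corresponding threshold for three-layer NNs, including the case $c=1/2$ excluded in [11].

## 2 Problem Formulation

Let $P$ be a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. Let $S$ be an i.i.d. sample of size $n\ge3$. We write $P[\cdot]$ and $P_n[\cdot]$ for population and sample averages, and set
$$L(f)=\tfrac12P[(f(x)-y)^2],\qquad L_S(f)=\tfrac12P_n[(f(x)-y)^2].$$
The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_P$ is the $L^2(P)$ norm.

**Networks.** Fix $c\in[1/2,1]$ and an even width $m$. The output signs are $a_k=1$ for $k\le m/2$ and $a_k=-1$ otherwise. The two-layer and three-layer NNs are
$$f_W(x)=\frac1{m^c}\sum_{k=1}^ma_k\sigma(w_kx),\qquad f_W(x)=\frac1{m^c}\sum_{i=1}^ma_i\sigma\Big(\frac1{m^c}\sum_{s=1}^mW^{(2)}_{is}\sigma(w_sx)\Big).$$
The row vectors $w_k$ form the first layer, and $W$ collects all weights except $a$. We abbreviate $L(W)=L(f_W)$. GD is the iteration $W_{t+1}=W_t-\eta\nabla L_S(W_t)$.

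Fix $\mu\in(0,1)$ and put
$$R=m^{1/2-\mu},\qquad B=m^{1-c-\mu},\qquad \Delta=m^{1-c-2\mu}.$$
When the weights of a two-layer NN move by $R$, the first-order change of its output is $O(B)$ and the Taylor remainder is $O(\Delta)$. For two-layer NNs we make three assumptions.

**Assumption 1 (Activation).** For an integer $p\ge\max\{4,2/(1-\mu)\}$, we have $\sigma\in C^p$ and $K_j:=\sup|\sigma^{(j)}|<\infty$ for $0\le j\le p$.

**Assumption 2 (Initialization).** For a constant $c_0\ge1/2$, we have $\frac12(f_{W_0}(x)-y)^2\le c_0$ almost surely. Also $\sum_{k\le m/2}\|w_{0,k}-w_{0,k+m/2}\|^2\le2R^2$.

**Assumption 3 (Small minimizer).** Some minimizer $W^*$ of $L$ over all of $\mathbb R^{m\times d}$ satisfies $\|W^*-W_0\|\le R$.

Sigmoid and tanh satisfy Assumption 1. Assumption 2 holds for every *symmetric* initialization, meaning $w_{0,k}=w_{0,k+m/2}$. Its second part also holds whenever $\|W_0\|\le R$.

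Multiplying $R$ by a constant changes only the constants in our upper bounds. So for $\mu\le1/2$ they cover the setting of [11], where $\|W^*\|\le R$ and $\|W_0\|=O(1)$. Our additional requirements are balanced signs and more than two derivatives.

Constants in $\lesssim,\gtrsim,\asymp$ depend only on $\sigma,p,c,\mu,c_0$. We write $r^*=f_{W^*}(x)-y$. By [11, Lemma A.2], $L_S$ is $\rho$-smooth with $\rho=(K_1^2+K_0K_2)m^{1-2c}+K_2m^{-c}$.

**Definition (SQ learner [12]).** An *$A$-efficient SQ learner* adaptively submits at most $m^A$ functions $q(x,y)\in[-1,1]$. It receives each $P[q]$ with an adversarial error of at most $m^{-A}$, and outputs an arbitrary function $\hat f$.

## 3 Main Results

### 3.1 Two-layer Neural Networks

Our first result describes the distributions that admit a small minimizer. The proof is in Appendix A.1.

**Theorem 1 (Rigidity).** *Let Assumption 1 hold. Suppose a global minimizer $W^*$ has two neurons of opposite sign at distance at most $\epsilon>0$. Then*
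$$G:=\sup_{w\in\mathbb R^d}\big\|P[r^*\sigma'(wx)x]\big\|\lesssim\epsilon m^{-c}+\epsilon^{p-1},$$
$$H:=\sup_{w\in\mathbb R^d}\big\|P[r^*\sigma''(wx)xx^\top]\big\|_{op}\lesssim(\epsilon m^{-c})^{\frac{p-2}{p-1}}+\epsilon^{p-2}.$$
*Under Assumptions 1–3 we have $H\lesssim\Delta$, and every $W$ satisfies*
$$\Big|L(W)-L(W^*)-\tfrac12\|f_W-f_{W^*}\|_P^2\Big|\lesssim\Delta^2\,\frac{\|W-W^*\|^2}{R^2}.\tag{1}$$

The left side of (1) vanishes when the model is well specified, that is, when $f_{W^*}(x)=\mathbb E[y|x]$. Stationarity of $W^*$ alone gives (1) with $\Delta$ in place of $\Delta^2$. The next theorem, proved in Appendix A.2, transfers this gain to GD.

**Theorem 2 (Excess population risk).** *Let Assumptions 1–3 hold and let $B\le\sqrt n$. Put*
$$\mathcal E=\frac B{\sqrt n}+\frac{B^2\log n}n+\Delta^2.$$
*There is a constant $c_1>0$ such that, whenever $\eta\le1/\rho$ and $0<\eta T\le c_1R^2/\mathcal E$,*
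$$\mathbb E[L(W_T)]-L(W^*)\lesssim\frac{R^2}{\eta T}.$$
*In particular, early-stopped GD has excess risk $O(\mathcal E)$. If $L(W^*)=0$, the term $B/\sqrt n$ can be deleted from $\mathcal E$.*

The next two theorems show that $B/\sqrt n$ is a statistical limit and $\Delta^2$ an algorithmic one. They are proved in Appendices A.3 and A.4.

**Theorem 3 (Statistical limit).** *Let $\mathcal E_{\rm stat}=\min\{1,B^2,B/\sqrt n\}$. Under Assumptions 1–3, some estimator has expected excess risk $\lesssim\mathcal E_{\rm stat}$. Conversely, let $W_0=0$ and $\sigma'(0)\ne0$. In a suitable dimension, every estimator has expected excess risk $\gtrsim\mathcal E_{\rm stat}$ for some $P$ satisfying Assumption 3.*

**Theorem 4 (Algorithmic limits).** *Let Assumption 1 hold with $\sigma$ nonconstant.*

*(a) Suppose $\mu\le1/2$, $W_0=0$, and $\sigma$ is nondecreasing and not affine on any neighborhood of $0$. For all large $m$ there is a distribution with $d=3$, satisfying Assumption 3 and $L(W^*)=0$, such that*
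$$L(W_T)-L(W^*)\gtrsim\min\{1,\Delta^2\}$$
*for every sample, step size and $T$.*

*For (b) and (c), let $\mu<1/2$ and $A,\delta>0$. For all large $m$ there is a dimension $d\le m$ in which the following hold for every $A$-efficient SQ learner and every symmetric $W_0$ with rows of norm at most $2\sqrt d$.*

*(b) For some $P$ satisfying Assumption 3, with probability at least $0.9$,*
$$L(\hat f)-L(W^*)\ge\min\{1/64,\ m^{-\delta}\Delta^2\}.$$

*(c) For some $P$, not required to satisfy Assumption 3, with probability at least $0.9$,*
$$L(\hat f)-\min_{\|W-W_0\|\le R}L(W)\ge\min\{1/32,\ m^{-\delta}\Delta\}.$$

Parts (b) and (c) cover zero initialization and, with high probability, symmetric standard Gaussian initialization. Part (c) shows what is lost when a small comparison network is not globally optimal.

**Corollary 5 (Exact rate).** *Let $\sigma$ be sigmoid or tanh, $W_0=0$, $0<\mu\le1/2$, and let $m$ exceed a constant. Let $\mathcal E_{\rm GD}$ be the infimum, over $\eta>0$ and $T\ge0$, of the worst expected excess risk of GD over all $d$ and all $P$ satisfying Assumption 3. If $B\log n\le\sqrt n$, then*
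$$\mathcal E_{\rm GD}\asymp\min\{1,\ \mathcal E_{\rm stat}+\Delta^2\}.$$
*The lower bound holds for every $B$.*

**Interpretation of the Results.** As in [11], the class of distributions varies with $m$ through Assumption 3. Corollary 5 divides the range $0<\mu\le1/2$ into three regions.

| Region | Worst-case behavior of GD |
|---|---|
| $c+2\mu\le1$ | Constant excess risk, for every sample size and training time |
| $c+\mu<1<c+2\mu$ | Best rate $n^{-\frac{c+2\mu-1}{c+3\mu-1}}$, attained at $m\asymp n^{\frac1{2(c+3\mu-1)}}$ |
| $c+\mu\ge1$ | Rate $n^{-1/2}$ if and only if $m\gtrsim n^{\frac1{4(c+2\mu-1)}}$ |

When $c+2\mu<1$, every efficient SQ learner also has constant excess risk, although $n\gg B^2$ samples suffice statistically. In the second region, no estimator attains $n^{-1/2}$ as $m\to\infty$.

In the third region, a width of larger order than $n$ is necessary exactly when $c+2\mu<5/4$. This is much smaller than the region $\mu<3/4-c/3$ suggested by the upper bounds of [11]. That paper also asks whether the rate $n^{-1/2}$ is possible for $\mu<1/6$. For positive $\mu$, it is possible exactly when $c\ge1-\mu$.

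Increasing $c$ at fixed $\mu$ lowers the required width, but it also shrinks the function class. Along the line $c+\mu=1$, where $B=1$, the required width $n^{1/(4(1-c))}$ increases with $c$.

**Remark.** The instances in Theorem 4(b) are noisy $k$-sparse parities, for which no algorithm running in time $d^{o(k)}$ is known. SQ bounds do not formally cover algorithms that inspect individual examples, which is why part (a) is proved separately.

**Comparison with the Existing Work.** Wherever [11] obtains the rate $n^{-1/2}$, our width exponent is strictly smaller. The analyses in [7, 8, 9, 11] rely on weak convexity of order $m^{-c}$, which confines them to $\eta T\lesssim m^c$. For large $n$, Theorem 2 reaches $\eta T\asymp m^{2c}/R^2$. The noisy-data bound of [10] treats classification with $h$ hidden layers and requires width $n^{3h+3}$.

The closest upper bound is due to Nguyen and Mücke [5]. For $c=1/2$, with both layers trained, they obtain $n^{-1/2}$ at width $d^5\sqrt n$ up to logarithms. They assume that the regression function lies in the NTK's reproducing kernel Hilbert space, and a squared Taylor remainder arises there from that assumption. We derive approximate well-specification from optimality. Our width has no factor of $d$ or $\log n$, and we prove it necessary. On the other hand, [5] and the deep-network results of [6] exploit source and capacity conditions that we do not consider.

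### 3.2 Three-layer Neural Networks

Put $\Delta_3=m^{1/2-2c}R^2=m^{3/2-2c-2\mu}$. The next theorem is proved in Appendix B.

**Theorem 6.** *Let $\sigma,\sigma',\sigma''$ be bounded and continuous, with $\sigma(0)=0\ne\sigma'(0)$. Consider distributions for which the three-layer NN has a global minimizer with $\|W^*\|\le R$.*

*(a) Every $W$ with $\|W\|\le2R$ satisfies $L(W)-L(W^*)\lesssim\Delta_3^2$. If $\Delta_3\le1$, $\|W_0\|\le R$ and $\eta T\le c_2m^{2c-1/2}$ for a suitable constant $c_2>0$, this applies to $W_T$ for every sample.*

*(b) Let $\mu<1/2$ and $A,\delta>0$. For all large $m$, every $A$-efficient SQ learner has excess risk $\gtrsim\min\{1,m^{-\delta}\Delta_3^2\}$, with probability at least $0.9$, on some such distribution with $d\le m$.*

**Discussion of the Results.** The three-layer rates in [11] require $c>1/2$ and $\mu\ge1/2$. Part (a) gives the rate $n^{-1/2}$ whenever $c+\mu>3/4$, at the smaller width $n^{1/(8c+8\mu-6)}$. It also shows that, for these activations, the rate is achieved without any training. For $\mu<1/2$, efficient SQ learners cannot improve on the untrained network's worst-case guarantee by a polynomial factor. For $c+\mu<3/4$ they are inconsistent.

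## 4 Main Idea of the Proof

**Rigidity.** Two nearby neurons of opposite sign almost cancel, so the pair can be moved anywhere at little quadratic cost. Global optimality then bounds every short increment of $\phi(w)=P[r^*\sigma(wx)]$ in terms of the increment across the original pair. By stationarity, that increment is at most $H\epsilon^2/2$. An interpolation inequality bounds $H$ by the increments, and $H$ can be absorbed.

Using a spare unit to test optimality is familiar when output weights can vanish [13]. Here they are fixed at $\pm m^{-c}$, and the nearly cancelling pair plays that role.

**Excess risk.** We follow GD until its training error is close to that of $W^*$, during which it stays near $W^*$, as in [14, 15]. Afterwards we use monotonicity of the training error. Nonconvexity enters through the square of a Taylor remainder and through its correlation with $r^*$. Theorem 1 controls that correlation in the population. A neuron-by-neuron contraction argument controls it on the sample.

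**Lower bounds.** The statistical bound is of the type known for linear prediction [16]. For the algorithmic bounds we use the sign-pattern networks of Goel et al. [17] and the classical SQ argument for parities [12, 18]. We work in dimension $m^\gamma$ with $\gamma$ small; compare the rescaling in [19]. The norm budget then pays for almost $R^2$ copies of a parity, of total amplitude almost $\Delta$.

## 5 Conclusion

A small global minimizer makes the regression problem nearly well specified. This determines the worst-case width requirement of GD and separates its statistical and computational parts.

Several questions remain. Our algorithmic lower bounds do not cover $\mu>1/2$. Assumption 2 excludes independent Gaussian initialization without symmetrization. Finally, the three-layer theorem requires $\sigma(0)=0$ and a small initialization.

## Appendix A. Proofs for Two-layer Neural Networks

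Since $f_0=0$, we have $P[r^{*2}]\le2L(0)\le1$. For a weight matrix $W$, write $D=\|W-W^*\|$ and $g_W=f_W-f_{W^*}$. Define the Taylor remainders
$$e_W=g_W-\langle\nabla f_{W^*},W-W^*\rangle,\qquad\tilde e_W=-g_W+\langle\nabla f_W,W-W^*\rangle.$$
Direct differentiation gives
$$\|\nabla f_W\|\le K_1B/R,\qquad|e_W|,|\tilde e_W|\le\tfrac12K_2\Delta D^2/R^2.\tag{2}$$

### A.1 Proof of the Rigidity Theorem

We use a local Landau–Kolmogorov inequality.

**Lemma A.1.** *There is $A_p\ge1$ such that, for all $\psi\in C^p[-s,s]$ and $j=1,2$,*
$$s^j|\psi^{(j)}(0)|\le A_p\big(\sup|\psi-\psi(0)|+s^p\sup|\psi^{(p)}|\big).$$

*Proof.* Rescale to $s=1$. The degree $p-1$ Taylor polynomial of $\psi-\psi(0)$ is bounded on $[-1,1]$ by the expression in parentheses. All norms on polynomials of this degree are equivalent. ∎

*Proof of Theorem 1.* Let $\phi(w)=P[r^*\sigma(wx)]$. Its $j$-th derivative along any unit direction is bounded by $K_j$. In particular, $G=\sup\|\nabla\phi\|$ and $H=\sup\|\nabla^2\phi\|_{op}$ are finite.

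Let $w_+,w_-$ be the two given neurons. Stationarity gives $\nabla\phi(w_+)=0$, so $|\phi(w_-)-\phi(w_+)|\le H\epsilon^2/2$. Replace them by arbitrary $w,w'$ with $\|w-w'\|\le\epsilon$. The network changes by
$$g=m^{-c}\big[\sigma(wx)-\sigma(w'x)-\sigma(w_+x)+\sigma(w_-x)\big],\qquad|g|\le2K_1\epsilon m^{-c}.$$
Global optimality gives $P[r^*g]+\frac12P[g^2]\ge0$. Hence
$$\phi(w')-\phi(w)\le\tfrac12\epsilon^2(H+4K_1^2m^{-c}).$$
The roles of $w$ and $w'$ can be exchanged. A segment of length at most $s$, where $s\ge\epsilon$, splits into at most $2s/\epsilon$ pieces of length at most $\epsilon$. Therefore
$$|\phi(w')-\phi(w)|\le s\epsilon(H+4K_1^2m^{-c})\qquad\text{whenever }\|w-w'\|\le s.$$
Applying Lemma A.1 along every line gives
$$G\le A_p\big(\epsilon(H+4K_1^2m^{-c})+K_ps^{p-1}\big),\qquad H\le A_p\Big(\frac\epsilon s(H+4K_1^2m^{-c})+K_ps^{p-2}\Big).$$
For $s\ge2A_p\epsilon$ we can absorb $H$ in the second inequality, and obtain $H\lesssim\epsilon m^{-c}/s+s^{p-2}$. Taking $s=2A_p\epsilon$ in both inequalities proves the bound on $G$. Taking $s=\max\{2A_p\epsilon,(\epsilon m^{-c})^{1/(p-1)}\}$ proves the bound on $H$.

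Assumptions 2 and 3 imply $\sum_{k\le m/2}\|w_k^*-w_{k+m/2}^*\|^2\le8R^2$, so we may take $\epsilon=4m^{-\mu}$. Since $p\ge4$, we have $\epsilon^{p-2}\lesssim m^{-2\mu}\le\Delta$. Since $p\ge(1+c)/(1-\mu)$, we have $(c+\mu)\frac{p-2}{p-1}\ge c+2\mu-1$. Thus $H\lesssim\Delta$.

Each of $P[r^*e_W]$ and $P[r^*\tilde e_W]$ is $m^{-c}$ times a signed sum of first-order Taylor remainders of $\phi$, one for each neuron. Hence
$$|P[r^*e_W]|,\ |P[r^*\tilde e_W]|\le\tfrac12m^{-c}HD^2\lesssim\Delta^2D^2/R^2.\tag{3}$$
Finally, $\nabla L(W^*)=0$ gives $L(W)-L(W^*)=\frac12P[g_W^2]+P[r^*e_W]$. This proves (1). ∎

### A.2 Proof of the Excess Risk Bound

Put $\bar D=(2+\sqrt{2c_0})m^2R$ and $q=10/\mu$. Let $\varepsilon_i$ be independent uniform signs.

**Lemma A.2.** *Let $(x_i,\xi_i)$ be i.i.d. with $\|x\|\le1$, $\mathbb E\xi^2\le1$ and $|\xi|\lesssim\sqrt n$.*

*(a) For any vector function $v$ with $\|v(x)\|\le1$, the variable $\|\frac1n\sum_i\varepsilon_i\xi_iv(x_i)\|$ has $L^q$ norm $O(n^{-1/2})$.*

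*(b) There is a random variable $Z$ with $\|Z\|_{L^q}\lesssim m^{\mu/2}/\sqrt n$ such that, for all $W$ with $D\le\bar D$ and both $e\in\{e_W,\tilde e_W\}$,*
$$|(P_n-P)[\xi e]|\le\Delta Z(1+4D^2/R^2).$$

*Proof.* (a) Choose a constant $b\ge1$ with $\xi^2\le bn$. Then $\mathbb E\exp(P_n[\xi^2]/b)\le(1+2/(bn))^n\le e^2$, so every fixed moment of $P_n[\xi^2]$ is bounded. Apply the Khintchine–Kahane inequality conditionally on the sample.

(b) Both remainders have the form $m^{-c}\sum_ka_k\psi(w_k^*x,h_kx)$, where $h_k=w_k-w_k^*$ and
$$\psi(u,t)=\sigma(u+t)-\sigma(u)-\sigma'(u)t\quad\text{or}\quad\psi(u,t)=\sigma(u)-\sigma(u+t)+\sigma'(u+t)t.$$
In both cases $\psi(u,0)=0$ and $|\partial_t\psi|\le K_2|t|$. Define
$$X_{k,\psi}(s)=\sup_{\|h\|\le s}\big|(P_n-P)[\xi\psi(w_k^*x,hx)]\big|.$$
The contraction principle [20, Theorem 4.12] states that applying 1-Lipschitz maps vanishing at $0$ to the coordinates $t_i$ increases $\|\sup_t|\sum_i\varepsilon_it_i|\|_{L^q}$ by a factor of at most 2. Symmetrize and apply it with $t_i=K_2s\,\xi_i\,hx_i$. By (a), $\|X_{k,\psi}(s)\|_{L^q}\lesssim s^2/\sqrt n$.

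Let $s_j=2^jR/\sqrt m$ for $0\le j\le J$, where $J=O(\log m)$ and $s_J\ge\bar D$. Put $Z=\max_{k,\psi,j}X_{k,\psi}(s_j)/s_j^2$. Then
$$\|Z\|_{L^q}\lesssim(2m(J+1))^{1/q}/\sqrt n\lesssim m^{\mu/2}/\sqrt n.$$
For each $k$, the smallest $s_j\ge\|h_k\|$ satisfies $s_j^2\le R^2/m+4\|h_k\|^2$. Sum over $k$ and use $m^{-c}R^2=\Delta$. ∎

**Lemma A.3.** *Let $v$ be a random vector with $\|v\|\le1$. Put $\Sigma=P[vv^\top]$ and $\hat\Sigma=P_n[vv^\top]$. Then $V=\lambda_{\max}(\Sigma-2\hat\Sigma)_+$ satisfies $\|V\|_{L^2}\lesssim(\log n)/n$.*

*Proof.* We use the following inequality [21, Theorem 7.7.1]. Let $X_i$ be independent, centered, symmetric matrices with $\lambda_{\max}(X_i)\le\ell$ and $\sum_i\mathbb EX_i^2\preceq M$. Put $\nu=\|M\|_{op}$. For $t\ge\sqrt\nu+\ell/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}M}\nu\exp\Big(-\frac{t^2/2}{\nu+\ell t/3}\Big).$$

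Fix $\lambda\ge16/n$. If $\lambda\ge\|\Sigma\|_{op}$, then $V\le\lambda$. Otherwise let $Q=(\Sigma+\lambda I)^{-1/2}$ and $X_i=Q(\Sigma-v_iv_i^\top)Q/n$. We may take $\ell=1/n$ and $M=Q\Sigma Q/(n\lambda)$, for which $\nu\le1/(n\lambda)$ and $\operatorname{tr}M/\nu\le2/\lambda$.

The event $\lambda_{\max}(\sum_iX_i)<1/2$ implies $V\le\lambda$. Hence $\Pr(V>\lambda)\le ne^{-n\lambda/10}$. Integrating this tail proves the claim. ∎

*Proof of Theorem 2.* Write $\tau=\eta T$ and take $c_1\le1$. Smoothness gives
$$L_S(W_{t+1})\le L_S(W_t)-\tfrac\eta2\|\nabla L_S(W_t)\|^2.\tag{4}$$
By Cauchy–Schwarz, for $s\le T$,
$$\|W_T-W_s\|^2\le2\tau\big(L_S(W_s)-L_S(W_T)\big).\tag{5}$$
Since $\Delta\ge m^{-2}$, we have $\tau\le R^2/\Delta^2\le m^4R^2$. So (5) with $s=0$ shows that $\|W_T-W^*\|\le\bar D$.

*Step 1: a good event.* We have $|r^*|\le K_1B+\sqrt{2c_0}\lesssim\sqrt n$, so Lemma A.2 applies with $\xi=r^*$. Let $\Omega=\{Z\le m^\mu/\sqrt n\}$. Markov's inequality gives $\Pr(\Omega^c)\lesssim m^{-5}$. Every network has $|f_W|\le K_0\sqrt m$, so $\Omega^c$ contributes $O(m^{-4})=O(\Delta^2)$ to the expected risk.

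We work on $\Omega$ from now on. By (3) and $\Delta m^\mu=B$, there is a constant $C_1$ such that
$$|P_n[r^*e_W]|,\ |P_n[r^*\tilde e_W]|\le C_1\mathcal E(1+D^2/R^2)\qquad\text{for }D\le\bar D.\tag{6}$$

*Step 2: optimization error.* Let $F(W)=L_S(W)-L_S(W^*)=P_n[r^*g_W+\frac12g_W^2]$. Completing the square,
$$\langle\nabla L_S(W),W-W^*\rangle=P_n[(r^*+g_W)(g_W+\tilde e_W)]\ge F(W)-\tfrac12P_n[\tilde e_W^2]+P_n[r^*\tilde e_W].$$
For $D\le R$, (2) and (6) bound the right side below by $F(W)-E$, where $E=(2C_1+K_2^2/8)\mathcal E$.

Write $F_t=F(W_t)$ and $D_t=\|W_t-W^*\|$. Expanding $D_{t+1}^2$ and using (4) gives
$$D_{t+1}^2\le D_t^2-2\eta(F_{t+1}-E)\qquad\text{whenever }D_t\le R.\tag{7}$$
Let $t_0$ be the last $t\in\{1,\dots,T\}$ with $F_t>E$, or $t_0=0$ if there is none. Since $F_t$ is nonincreasing, (7) and induction give $D_t\le R$ for $t\le t_0$.

If $t_0=T$, summing (7) gives $F_T\le E+R^2/(2\tau)$. If $t_0<T$, then $F_T\le F_{t_0+1}\le E$, and (7) and (5) give
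$$D_{t_0+1}^2\le R^2+2\tau(E-F_T),\qquad\|W_T-W_{t_0+1}\|^2\le2\tau(E-F_T).$$
In both cases,
$$F_T\le E+\frac{R^2}{2\tau},\qquad D_T^2\le2R^2+8\tau(E-F_T)_+.\tag{8}$$

*Step 3: distance from the minimizer.* Let $Y=\|\nabla L_S(W^*)\|$ and $g=g_{W_T}$. Since $\nabla L(W^*)=0$, symmetrization, (2) and Lemma A.2(a) give
$$\|Y\|_{L^4}\lesssim B/(R\sqrt n)\le\mathcal E/R.$$
By (6),
$$F_T\ge\tfrac12P_n[g^2]-YD_T-C_1\mathcal E(1+D_T^2/R^2).\tag{9}$$
Insert (9) in the second inequality of (8), and choose $c_1=\min\{1,1/(16C_1)\}$. The term in $D_T^2$ is absorbed, leaving $D_T\lesssim R+\tau Y$. Hence $\|D_T1_\Omega\|_{L^4}\lesssim R$. Now (9), the first inequality of (8), and $\mathcal E\le R^2/\tau$ give
$$\mathbb E\big[1_\Omega P_n[g^2]\big]\lesssim R^2/\tau.$$

*Step 4: population risk.* Split $g$ into its linear part and $e_{W_T}$. Apply Lemma A.3 to the linear part, with $v$ equal to $\nabla f_{W^*}(x)$ divided by its bound in (2). Bound the remainder by (2). This gives
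$$P[g^2]\lesssim P_n[g^2]+B^2VD_T^2/R^2+\Delta^2D_T^4/R^4.$$
By Cauchy–Schwarz and Step 3,
$$\mathbb E\big[1_\Omega P[g^2]\big]\lesssim R^2/\tau+B^2(\log n)/n+\Delta^2\lesssim R^2/\tau.$$
Inequality (1) and Step 1 complete the proof.

If $L(W^*)=0$, then $r^*=0$ almost surely. Thus $Y=0$ and (6) is trivial. These are the only places where the term $B/\sqrt n$ was used. ∎

### A.3 Proof of the Statistical Limit

*Proof of Theorem 3.* **Upper bound.** Assumption 2, (1), (2) and $\Delta\le B$ give
$$L(W_0)-L(W^*)\lesssim\min\{1,B^2\}.\tag{10}$$
For the remaining term, let $\pi$ denote clipping to $[-1,1]$. Let $\hat W$ minimize $L_S(\pi f_W)$ over $\|W-W_0\|\le R$. Clipping cannot increase the risk, and the clipped loss is 2-Lipschitz in the prediction. Symmetrization and contraction give
$$\mathbb EL(\pi f_{\hat W})-L(W^*)\lesssim\mathbb E\sup_{\|W-W^*\|\le2R}\frac1n\sum_i\varepsilon_ig_W(x_i).$$
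The linear part of $g_W$ contributes $O(B/\sqrt n)$. By Lemma A.2(b) with $\xi_i=\varepsilon_i$, the remainder contributes $O(\Delta m^{\mu/2}/\sqrt n)=O(B/\sqrt n)$.

**Lower bound.** Let $d=\lceil\max\{B\sqrt n,B^2\}\rceil$, and let $x$ be uniform on the standard basis $\mathbf e_1,\dots,\mathbf e_d$. For $\zeta\in\{\pm1\}^d$, take $W_{kj}=a_k\zeta_jt$ with $|t|\le R/\sqrt{md}$. Then $\|W\|\le R$ and
$$f_W(\mathbf e_j)=\theta\zeta_j,\qquad\theta=\tfrac12m^{1-c}(\sigma(t)-\sigma(-t)).$$
Since $\sigma'(0)\ne0$, we can choose $t$ so that $\theta=c_3B/\sqrt d$ for a small constant $c_3\le1/4$. Let $y\in\{\pm1\}$ have conditional mean $f_W(x)$. Then $W$ is a global minimizer.

Flipping one coordinate of $\zeta$ changes the law of the sample by a Kullback–Leibler divergence of at most $3n\theta^2/d\le3/16$. By Pinsker's inequality, the total variation distance is at most $1/2$. So for uniform $\zeta$, any estimator misses the sign of each $\zeta_j$ with probability at least $1/4$. Its average excess risk is at least $\theta^2/8\asymp\mathcal E_{\rm stat}$. ∎

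### A.4 Proofs of the Algorithmic Limits

Let $x=(1,u)/\sqrt d$ with $u$ uniform on $\{\pm1\}^{d-1}$. For a set $I$ of $k$ coordinates, let $\chi_I=\prod_{j\in I}u_j$. Given $b,t\in\mathbb R$ and $\zeta\in\{\pm1\}^I$, define $w_\zeta$ by $w_\zeta x=b+t\sum_{j\in I}\zeta_ju_j$. Then $\|w_\zeta\|^2=d(b^2+kt^2)$. The substitution $\zeta_j\mapsto\zeta_ju_j$ gives
$$\sum_\zeta\Big(\prod_j\zeta_j\Big)\sigma(w_\zeta x)=\kappa\chi_I,\qquad\kappa=\sum_\zeta\Big(\prod_j\zeta_j\Big)\sigma\Big(b+t\sum_j\zeta_j\Big).\tag{11}$$
We call these $2^k$ signed neurons a *block*. Half of them have each sign.

The number $\kappa$ is a $k$-th central difference of $\sigma$. A continuous function whose $k$-th differences all vanish is a polynomial. Since $\sigma$ is bounded and nonconstant, $\kappa\ne0$ for some $b,t$. Reversing the signs if necessary, we take $\kappa>0$.

*Proof of Theorem 4(a).* Take $k=2$ and $d=3$. Since $\sigma$ is not affine near $0$, we can choose $b,t$ with $\kappa>0$ so small that a block has squared norm at most 1. Use $J=\lfloor\min\{R^2,m/4,m^c/\kappa\}\rfloor$ blocks and set the other neurons to zero. The resulting $W^*$ has norm at most $R$ and computes $\theta u_1u_2$, where
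$$\theta=J\kappa m^{-c}\asymp\min\{1,\Delta\},\qquad\theta\le1.$$
Let $y=\theta u_1u_2$.

Starting from $W_0=0$, neurons of the same sign receive identical updates. Thus
$$f_{W_T}(x)=\tfrac12m^{1-c}\big(\sigma(vx)-\sigma(v'x)\big)$$
for some $v,v'$. Suppose $u_1u_2f_{W_T}(x)>0$ at all four inputs. Monotonicity of $\sigma$ then gives $u_1u_2(v-v')x>0$ at all four, contradicting $\sum_uu_1u_2x=0$. So the error is at least $\theta$ at some input, and $L(W_T)\ge\theta^2/8$. ∎

*Proof of Theorem 4(b) and (c).* Let $\gamma=\min\{\delta/3,1/2-\mu\}$ and $d=\lceil m^\gamma\rceil$. Fix $k$ with $k\gamma>3A+2$. For large $m$ there are at least $m^{3A+2}$ sets $I$.

*The networks.* Moving $2^{k-1}$ cancelling pairs of $W_0$ onto a block costs squared distance at most $C_kd$, where $C_k=2^{k+1}(4+b^2+kt^2)$. Do this for
$$J=\big\lfloor\min\{R^2/(C_kd),\ m^c/(2\kappa)\}\big\rfloor$$
disjoint blocks. For large $m$ we have $J\ge1$ and $2^kJ\le m$. The resulting network $U_I$ lies within distance $R$ of $W_0$ and computes $\theta\chi_I$, where
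$$\min\Big\{\frac14,\frac{\kappa\Delta}{2C_kd}\Big\}\le\theta\le\frac12.\tag{12}$$

*The queries.* Fix $\lambda\in[0,1]$. Let $P_I$ have labels in $\{\pm1\}$ with conditional mean $\lambda\chi_I$, and let $P_0$ have independent uniform labels. For any query $q$,
$$P_I[q]-P_0[q]=\lambda\,\mathbb E\big[\tfrac12(q(x,1)-q(x,-1))\chi_I\big].$$
By Bessel's inequality, this exceeds $m^{-A}$ in absolute value for at most $m^{2A}$ sets $I$. Let the oracle answer $P_0[q]$ whenever that is allowed. For each value of its internal randomness, the learner then outputs one and the same $\hat f$ for all but $m^{3A}$ sets $I$.

*Part (b).* Take $\lambda=\theta$, so that $U_I$ is a global minimizer. The functions $\theta\chi_I$ are at mutual distance $\sqrt2\theta$. Hence the excess risk $\frac12\|\hat f-\theta\chi_I\|_P^2$ is at least $\theta^2/4$ for all but one $I$.

*Part (c).* Take $\lambda=1/2$. Then $L(f)=\frac12+\frac12\|f\|_P^2-\frac12P[f\chi_I]$, so $L(U_I)\le\frac12-\frac\theta4$. By Bessel's inequality, $P[\hat f\chi_I]^2\le\theta\|\hat f\|_P^2$ for all but $1/\theta\le m/\kappa$ sets $I$. For those sets, $L(\hat f)\ge\frac12-\frac\theta8\ge L(U_I)+\frac\theta8$.

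In both parts the exceptional sets form a vanishing fraction of all sets. Averaging gives an $I$ for which the bound holds with probability at least $0.9$. Inequality (12) and $\gamma\le\delta/3$ finish the proof. ∎

*Proof of Corollary 5.* For the upper bound, use the better of Theorem 2 and (10), the latter with $T=0$. The lower bound follows from Theorems 3 and 4(a). ∎

## Appendix B. Proofs for Three-layer Neural Networks

*Proof of Theorem 6(a).* Let $W^{(1)}$ be the first layer, and let $z=m^{-c}W^{(2)}\sigma(W^{(1)}x)$ be the vector of second-layer inputs. Expanding the outer activation at $0$ gives, for every $W$,
$$\Big|f_W(x)-\sum_sb_s\sigma(w_sx)\Big|\le\tfrac12K_2m^{-c}\|z\|^2,\qquad b_s=\sigma'(0)m^{-2c}\sum_ia_iW_{is}^{(2)}.\tag{13}$$
Suppose $\|W\|\le2R$. Since $|\sigma(t)|\le K_1|t|$, we have $\|z\|\lesssim m^{-c}R^2$. By Cauchy–Schwarz, for a constant $C_0$,
$$|f_W|\lesssim\Delta_3,\qquad\sum_s|b_s|\|w_s\|\le C_0\Delta_3,\qquad m^{-c}\|z\|^2\lesssim m^{c-1}\Delta_3^2\le\Delta_3^2.\tag{14}$$
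If $\Delta_3>1$, the first bound already proves the risk claim. Assume $\Delta_3\le1$.

Again $P[r^{*2}]\le1$. Let $\phi(w)=P[r^*\sigma(wx)]$ and $\Phi=\sup_{w\ne0}|\phi(w)|/\|w\|\le K_1$. Applying (13) and (14) to $W$ and $W^*$ gives
$$L(W)-L(W^*)\lesssim\Phi\Delta_3+\Delta_3^2.$$
It remains to prove $\Phi\lesssim\Delta_3$.

Fix $w\ne0$. Form $W'$ from $W^*$ by replacing $w_1^*$ with $w$, and the first column of $W^{*(2)}$ with a multiple of $a$. Choose the multiple so that
$$|b_1'|\|w\|=2C_0\Delta_3,\qquad b_1'\phi(w)\le0.$$
The new column contributes $O(m^{c-1/2}\Delta_3)$ to $\|z\|$, and the other columns contribute $O(m^{-c}R^2)$. So the error in (13) is still $O(\Delta_3^2)$, and $|f_{W'}|\lesssim\Delta_3$. Global optimality gives
$$0\le L(W')-L(W^*)\le-2C_0\Delta_3\frac{|\phi(w)|}{\|w\|}+C_0\Delta_3\Phi+O(\Delta_3^2).$$
Taking the supremum over $w$ proves $\Phi\lesssim\Delta_3$.

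For GD, the chain rule gives $\|\nabla f_W\|\le K_1^2m^{1/2-2c}\|W\|$. On the ball of radius $2R$, residuals are bounded by (14). While $W_t$ lies in this ball,
$$\|W_{t+1}\|\le(1+C\eta m^{1/2-2c})\|W_t\|$$
for a constant $C$. Induction with $c_2=(\log2)/C$ gives $\|W_T\|\le2R$. ∎

*Proof of Theorem 6(b).* Choose $d$, $k$ and $C_k$ as in the proof of Theorem 4(b). Put $J=\lfloor R^2/(2C_kd)\rfloor$ blocks in the first layer. For a block neuron $s$ with sign $\iota_s$ in (11), set $W_{is}^{(2)}=a_i\iota_s\beta$, where $|\beta|\le R/\sqrt{2^{k+1}mJ}$. Set all other weights to zero.

Then $\|W\|\le R$ and $z_i=a_i\nu\chi_I$, where $\nu=m^{-c}J\kappa\beta$. Hence
$$f_W=\tfrac12m^{1-c}\big(\sigma(\nu)-\sigma(-\nu)\big)\chi_I.$$
As $\beta$ varies, $m^{1-c}|\nu|$ reaches $C_k'\Delta_3/\sqrt d$, where $C_k'>0$ does not depend on $m$. Since $\sigma'(0)\ne0$, for large $m$ we can arrange $f_W=\theta\chi_I$ with
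$$0<\theta\le1,\qquad\theta^2\gtrsim\min\{1,m^{-\delta}\Delta_3^2\}.$$
Labels in $\{\pm1\}$ with this conditional mean make $W$ a global minimizer. The query argument for Theorem 4(b) now gives excess risk at least $\theta^2/4$ with probability at least $0.9$. ∎
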